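# Superconvergence in the atom spacing for non-degenerate solutions of relaxed variational problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Relaxed non-convex variational problems can be discretised by confining the Young measures to a grid of atoms with spacing $\delta$. The known error bounds for the displacement are of first order in $\delta$. We show that non-degenerate solutions are approximated faster. The setting is scalar, with an $x$-independent semiconcave density of quadratic growth and a uniformly convex lower-order term, and the spatial discretisation is taken to its limit. In any dimension, the $L^2$-error is $o(\delta)$ if, near almost every point, the microstructure (if any) has fixed directions, and the solution and the relaxed density are smooth with invertible Hessians in the remaining directions. For smooth data and smooth, uniformly elliptic single-phase solutions, the maximum error is, up to logarithms, $O(\delta^2)$ if the Hessian of the solution is invertible and $O(\delta^{3/2})$ if its determinant has only simple zeros. Both exponents are optimal. For Tartar's broken extremal, the exact orders are $\delta^{7/4}$ in $L^2$ and $\delta^{3/2}$ in $L^\infty$.

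*Mathematics Subject Classification (2020):* 65K10, 65N15, 49J45, 49M25

## 1. Introduction

Non-convex variational problems are usually solvable only after the gradient has been replaced by a Young measure. Carstensen and Roubíček [CR] compute such solutions with measures whose atoms lie on a uniform grid. In dimension $n$, a spacing $\delta$ requires of the order of $\delta^{-n}$ atoms per element, so it matters how much accuracy a given $\delta$ delivers. A grid locates the atoms only up to $O(\delta)$. We ask whether the displacement, which sees only averages of the atoms, is subject to the same limit.

We consider the problem

$$
\text{(P)}\qquad \text{minimise }\int_\Omega F(\nabla u)+G(x,u)\,dx\quad\text{subject to } u\in W^{1,2}(\Omega),\ u|_{\partial\Omega}=u_D,
$$

on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, with $u_D\in W^{1/2,2}(\partial\Omega)$. The function $G$ is Carathéodory and $C^2$ in $u$, and primes on $G$ denote $u$-derivatives. Except in the example of Sect. 6, we assume that, for some $c,C,L>0$,

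$$
F(s)\ge c|s|^2-C,\qquad s\mapsto F(s)-\tfrac L2|s|^2\ \text{ is concave},\tag{1.1}
$$

$$
c\le G''\le C,\qquad G(\cdot,0)\in L^1(\Omega),\qquad G'(\cdot,0)\in L^2(\Omega).\tag{1.2}
$$

Typical densities are $\min_i|s-s_i|^2$ with finitely many wells $s_i$, and $(|s|-1)^2$.

Convergence of the scheme is proved in [CR] without a rate. The grid perturbs the convex envelope of $F$ by $O(\delta^2)$, cf. [BC], and energy arguments turn this into an $O(\delta)$ bound for the displacement. For error estimates of this type see [B, BR]; we know of no higher order in this setting. The closest result that we know in another setting is Girão's second-order convergence of the crystalline algorithm for convex plane curves [G]; cf. also [GK].

We isolate the effect of the atoms by letting the mesh size tend to zero, and the grid extend to infinity, at fixed $\delta$. In one dimension, the error in $u'$ is then essentially a rounding error, which largely cancels upon integration. For $n\ge2$ there is no such description, because a rounded gradient need not be a gradient. Moreover, the discrete density is piecewise affine, so its Euler–Lagrange equation cannot be linearised.

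We obtain the cancellation from a conservation law instead (Sect. 3). It gives the error $o(\delta)$, also with microstructure, if almost every point is regular in the sense of (R1)–(R3) below. The gain is algebraic under a quantitative form of this hypothesis (Sect. 4). For smooth single-phase solutions, it gives the orders $2$ and $3/2$, up to logarithms, under the conditions on $D^2u$ stated in the Summary (Sect. 5). Section 6 determines the exact rates for the example of [CR] and shows that some non-degeneracy is necessary. Only for that example do we make the dependence on the mesh size explicit.

## 2. The relaxed problem on a grid of atoms

Let $\mathcal Y^2(\Omega;\mathbb R^n)$ be the set of weakly measurable families $\nu=\{\nu_x\}$ of probability measures with $\int_\Omega\int|s|^2\nu_x(ds)\,dx<\infty$. The relaxation of (P) is, cf. [CR, R],

$$
\text{(RP)}\qquad
\begin{cases}
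\text{minimise }\displaystyle\int_\Omega\Big[\int_{\mathbb R^n}F(s)\,\nu_x(ds)+G(x,u)\Big]dx,\\[2mm]
\text{subject to }\displaystyle\int_{\mathbb R^n}s\,\nu_x(ds)=\nabla u(x)\ \text{ for a.a. }x\in\Omega,\\[2mm]
u\in W^{1,2}(\Omega),\quad \nu\in\mathcal Y^2(\Omega;\mathbb R^n),\quad u|_{\partial\Omega}=u_D .
\end{cases}
$$

For $0<\delta\le1/2$, let $S_\delta$ be any translate of $\delta\mathbb Z^n$. The problem $(\mathrm{RP}_\delta)$ is (RP) with the additional constraint $\operatorname{supp}\nu_x\subset S_\delta$. Generic constants $c,C>0$ depend neither on $\delta$ nor on the position of the grid.

Let $W_0(\xi)$ be the minimum of $\int F\,d\nu$ over probability measures with mean $\xi$, and let $W_\delta(\xi)$ be the minimum over those supported in $S_\delta$. Both functions are convex, and both minima are attained with at most $n+1$ atoms. Eliminating $\nu$ reduces (RP) and $(\mathrm{RP}_\delta)$ to the minimisation of

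$$
\Phi_W(v):=\int_\Omega W(\nabla v)+G(x,v)\,dx,\qquad v|_{\partial\Omega}=u_D,
$$

with $W=W_0$ and $W=W_\delta$, respectively. By (1.2), the minimiser $u_W$ is unique, and every admissible $v$ satisfies

$$
c\|v-u_W\|_{L^2}^2\le\Phi_W(v)-\Phi_W(u_W).\tag{2.1}
$$

We write $u:=u_{W_0}$ and $u_\delta:=u_{W_\delta}$.

*Remark 1.* The problem $(\mathrm{RP}_d)$ of [CR], with $d=(l,k,m)$, uses element-wise affine functions on the $l$-th of a nested sequence of meshes, and the grid of spacing $\delta=2m/k$ in $[-m,m]^n$. As there, let $\Omega$ be polyhedral and $u_D$ the trace of a finite element function. Finite element functions are dense, and each needs only finitely many atoms. Hence $\min(\mathrm{RP}_d)\to\min(\mathrm{RP}_\delta)$ if $l,m\to\infty$ and the grids exhaust $S_\delta$. By (2.1), the displacements $u_d$ tend to $u_\delta$ in $L^2(\Omega)$. Thus $L^2$-bounds for $u_\delta-u$ carry over to $u_d-u$ once $l$ and $m$ are large enough, depending on $\delta$.

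**Lemma 1.** *The function $W_0$ has an $L$-Lipschitz gradient, and $0\le W_\delta-W_0\le nL\delta^2/8$.*

*Proof.* Translating an optimal measure by $\pm s$ gives $W_0(\xi+s)+W_0(\xi-s)\le2W_0(\xi)+L|s|^2$. Together with convexity, this proves the first claim. Next, distribute each atom of an optimal measure to the vertices of its grid cell with the Q1-weights. This preserves the mean and adds a variance of at most $n\delta^2/4$. By (1.1) and Jensen's inequality, it raises $\int F\,d\nu$ by at most $nL\delta^2/8$. $\square$

The mollifications of $W_\delta$ with even kernels of radius at most $\delta$ are convex $C^1$-functions $W\ge W_\delta$ with

$$
|W-W_0|\le\varepsilon:=nL\delta^2\quad\text{on }\mathbb R^n.\tag{2.2}
$$

As the radius tends to zero, $\Phi_{W_\delta}(u_W)\le\Phi_W(u_\delta)\to\Phi_{W_\delta}(u_\delta)$, so $u_W\to u_\delta$ by (2.1). It therefore suffices to estimate $v:=u_W$ for an arbitrary convex $W\in C^1$ satisfying (2.2). We fix such a $W$ until the end of Sect. 5 and put

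$$
w:=v-u,\qquad \lambda:=DW_0(\nabla u),\qquad \tau:=DW(\nabla v)-\lambda,\qquad f:=G'(\cdot,v)-G'(\cdot,u).
$$

Here $\lambda$ is the multiplier of the maximum principle for (RP). We have $|f|\le C|w|$ and $fw\ge cw^2$. Subtracting the two Euler–Lagrange equations gives

$$
\int_\Omega\tau\cdot\nabla z+fz\,dx=0\qquad\forall z\in W^{1,2}_0(\Omega).\tag{2.3}
$$

Suppressing the variable $x$, we also define

$$
R(s):=W_0(\nabla u+s)-W_0(\nabla u)-\lambda\cdot s,
$$

$$
\gamma:=W(\nabla v)-W_0(\nabla u)-\lambda\cdot\nabla w,\qquad q:=\tau\cdot\nabla w+3\varepsilon .
$$

**Lemma 2.** *We have $|DW-DW_0|\le C\delta$ and, a.e. in $\Omega$,*

$$
R(\nabla w)+\tau\cdot s-R(s)+\varepsilon\le q\qquad\forall s\in\mathbb R^n.\tag{2.4}
$$

*Moreover,*

$$
\varepsilon\le q,\qquad|\gamma|\le q,\qquad|\tau|^2\le2Lq,\qquad\int_\Omega q+w^2\,dx\le C\delta^2.\tag{2.5}
$$

*Proof.* For the first claim, take $|s|=\delta$ in

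$$
DW(\xi)\cdot s\le W(\xi+s)-W(\xi)\le DW_0(\xi)\cdot s+\tfrac L2|s|^2+2\varepsilon .
$$

Inequality (2.4) follows from $W(\nabla u+s)\ge W(\nabla v)+(\lambda+\tau)\cdot(s-\nabla w)$ and (2.2). Now $0\le R(s)\le L|s|^2/2$ and $|\gamma-R(\nabla w)|\le\varepsilon$, so the choices $s=0$ and $s=\tau/L$ give the pointwise bounds in (2.5). The integral bound follows from (2.3) with $z=w$. $\square$

In particular $\|w\|_{L^2}\le C\delta$, which is the estimate to be improved.

## 3. A conservation law

Where $u$ and $W_0$ are twice differentiable, put

$$
M:=D^2u,\qquad A:=D^2W_0(\nabla u),\qquad r:=\tau-A\nabla w .
$$

By (2.3), the error $w$ solves the linearised equation with the residual $\operatorname{div}r$. The next identity expresses $Mr$ through terms that are quadratic in the error. It is a relative form of the classical energy-momentum identity of Noether, cf. [GH, Chap. 3].

**Proposition 1.** *Suppose (1.1) and (1.2). Let $U\subset\Omega$ be open, $u\in C^2(U)$, and let $W_0$ be $C^2$ near $\nabla u(U)$. Then every Lipschitz field $\phi:U\to\mathbb R^n$ with compact support satisfies*

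$$
\int_U r\cdot M\phi\,dx=\int_U(D\phi\,\tau+f\phi)\cdot\nabla w-\gamma\operatorname{div}\phi\,dx.\tag{3.1}
$$

*Proof.* By approximation, we may take $\phi$ smooth. The function $t\mapsto\Phi_W(v\circ(\mathrm{id}+t\phi))$ is minimal at $t=0$. Changing variables in the $W$-term and differentiating gives

$$
\int D\phi\,(\lambda+\tau)\cdot\nabla v-W(\nabla v)\operatorname{div}\phi+G'(\cdot,v)\,\phi\cdot\nabla v\,dx=0 .
$$

Subtract the Euler–Lagrange equation of $v$, tested with $\phi\cdot\nabla u$, to obtain

$$
\int D\phi\,(\lambda+\tau)\cdot\nabla w-(\lambda+\tau)\cdot M\phi-W(\nabla v)\operatorname{div}\phi+G'(\cdot,v)\,\phi\cdot\nabla w\,dx=0 .
$$

Insert $W(\nabla v)=\gamma+W_0(\nabla u)+\lambda\cdot\nabla w$ and $G'(\cdot,v)=f+\operatorname{div}\lambda$. Since $-\int W_0(\nabla u)\operatorname{div}\phi\,dx=\int\lambda\cdot M\phi\,dx$, the right-hand side of (3.1) equals

$$
\int\tau\cdot M\phi-\big(D\phi\,\lambda+\phi\operatorname{div}\lambda-\lambda\operatorname{div}\phi\big)\cdot\nabla w\,dx .
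$$

The bracket differs from $D\lambda\,\phi=AM\phi$ by the field with components $\sum_j\partial_j(\phi_i\lambda_j-\lambda_i\phi_j)$. This field is divergence-free and compactly supported, hence orthogonal to $\nabla w$. As $A$ is symmetric, (3.1) follows. $\square$

Where microstructure occurs, the energy does not control $\nabla w$ in the directions along which $W_0$ is affine. We will therefore take $\phi$ orthogonal to these directions. For $K\ge1$, call $x_0\in\Omega$ *$K$-regular* if there is an orthogonal projection $P$ on $\mathbb R^n$ such that:

- **(R1)** $B_{1/K}(x_0)\subset\Omega$, and on this ball $u$ is $C^3$ with derivatives of orders one to three bounded by $K$.
- **(R2)** On $B_{1/K}(\nabla u(x_0))$, the function $W_0$ is $C^3$, with $|D^3W_0|\le K$ and $K^{-1}P\le D^2W_0\le KP$.
- **(R3)** $|PM(x_0)Ps|\ge K^{-1}|Ps|$ for all $s\in\mathbb R^n$.

The $K$-regular points form a compact set $\Omega_K$, which increases with $K$. The case $P=I$ is a single phase. The case $P=0$ is a microstructure on a full-dimensional face of $W_0$, and (R3) is then void. The intermediate cases include laminates with a locally fixed direction. For $F(s)=\min_i|s-s_i|^2$, the envelope $W_0$ is the squared distance from a polytope, and (R2) holds for some $K$ and $P$ off finitely many hyperplanes.

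In this section and the next, $a\lesssim b$ and $a=O(b)$ mean $|a|\le CK^Nb$, where $N$ depends only on $n$, and $C$ is independent of $K$ and $x_0$.

**Lemma 3.** *Let $x_0\in\Omega_K$ and $U:=B_{1/(2K^2)}(x_0)$. Then*

$$
|(I-P)\tau|+|P\nabla w|^2\lesssim q\quad\text{a.e. in }U,\tag{3.2}
$$

*and every Lipschitz field $\psi$ with compact support in $U$ satisfies*

$$
\int_Ur\cdot\psi\,dx=O\big(\delta^2\|\psi\|_{W^{1,\infty}}\big).\tag{3.3}
$$

*Proof.* On $U$, both $\nabla u$ and $M$ differ from their values at $x_0$ by less than $1/(2K)$. For $|s|\le1/(2K)$, (R2) thus gives $R(s)\ge|Ps|^2/(2K)$, and $R(s)=0$ if $Ps=0$. The latter fact and (2.4) give $|(I-P)\tau|\le2Kq$.

By convexity, $R(s)\ge|Ps|^2/(4K^2|s|)$ for $|s|\ge1/(2K)$. By coercivity, $R(s)\ge c|s|^2$ for $|s|\ge CK$. Hence $|Ps|^2\lesssim R(s)$ for all $s$, and $R(\nabla w)\le q$ completes the proof of (3.2).

By (R3), there is a unique field $\phi=P\phi$ with $PM\phi=P\psi$, and $\|\phi\|_{W^{1,\infty}}\lesssim\|\psi\|_{W^{1,\infty}}$. Since $D\phi\,\tau+f\phi$ lies in the range of $P$, only $P\nabla w$ enters the right-hand side of (3.1). This side is therefore $O(\delta^2\|\psi\|_{W^{1,\infty}})$, by (2.5) and (3.2). Finally $A=PAP$, so $r\cdot(\psi-M\phi)=(I-P)\tau\cdot(\psi-M\phi)$. By (3.2), its integral obeys the same bound. $\square$

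## 4. Superconvergence in the presence of microstructure

With microstructure, the linearised equation is degenerate and has free boundaries, so we avoid a dual problem. We start instead from

$$
c\|w\|^2_{L^2}\le-\int_\Omega\tau\cdot\nabla w\,dx,\tag{4.1}
$$

which follows from (2.3). Pointwise, $\tau\cdot\nabla w$ may be negative of order $\delta^2$. We show that its averages near regular points cannot. The argument is a one-sided relative of the div–curl lemma [M].

**Lemma 4.** *Put $\ell:=\delta^{2/(n+6)}$. There is a radius $\rho$ with $1/\rho\lesssim1$ such that, for $x_0\in\Omega_K$ and $0\le\eta\in C^\infty_c(B_\rho(x_0))$,*

$$
\int\eta\,\tau\cdot\nabla w\,dx\ge-CK^N\|\eta\|_{W^{1,\infty}}\,\ell\,\delta^2 .
$$

*Proof.* Normalise $\|\eta\|_{W^{1,\infty}}=1$. We use the coordinates

$$
X(x):=P\nabla u(x)+(I-P)x .
$$

The derivative $DX=PM+I-P$ is block triangular, and $|(DX)^{-1}|+|D^2X|\lesssim1$ on $U$. The inverse function theorem provides $\rho$ and $\ell_0$, with $1/\rho+1/\ell_0\lesssim1$, such that $X$ is a $C^2$-diffeomorphism on $V:=B_{2\rho}(x_0)\subset U$ and

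$$
T_a(x):=X^{-1}(X(x)+a)
$$

maps $B_\rho(x_0)$ into $V$ for $|a|\le\ell_0$. If $\ell>\ell_0$, the claim follows from $\tau\cdot\nabla w\ge-3\varepsilon$. So let $|a|\le\ell\le\ell_0$, and put $w_a:=w\circ T_a$.

We have $|T_a-\mathrm{id}|+|DT_a-I|\lesssim\ell$. Moreover $(I-P)T_a(x)=(I-P)(x+a)$, so $DT_a-I$ takes values in the range of $P$. By the chain rule and (3.2),

$$
\|\nabla w_a-(\nabla w)\circ T_a\|_{L^2(B_\rho(x_0))}\lesssim\ell\|P\nabla w\|_{L^2(V)}\lesssim\ell\delta.\tag{4.2}
$$

We claim that

$$
\int\eta\,\tau\cdot\nabla w\,dx\ge\int\eta\,\tau\cdot\nabla w_a\,dx-O(\ell\delta^2).\tag{4.3}
$$

First let $Pa=0$. Then $(\nabla u)\circ T_a-\nabla u$ lies in the kernel of $P$. By (R2), $W_0$ has the same tangent plane at $\nabla u(x)$ and at $\nabla u(T_a(x))$. The convexity of $W$ therefore gives

$$
\begin{aligned}
\gamma\circ T_a-\gamma&=W((\nabla v)\circ T_a)-W(\nabla v)-\lambda\cdot\big((\nabla v)\circ T_a-\nabla v\big)\\
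&\ge\tau\cdot\big((\nabla w)\circ T_a-\nabla w\big)+\tau\cdot\big((\nabla u)\circ T_a-\nabla u\big).
\end{aligned}
$$

The last term is $O(\ell q)$ by (3.2). A change of variables and (2.5) give $\int\eta\,(\gamma\circ T_a-\gamma)\,dx=O(\ell\delta^2)$. Together with (4.2) and $\|\tau\|_{L^2}\le C\delta$, this proves (4.3) for $Pa=0$.

For general $a$, put $a':=(I-P)a$. The curves $t\mapsto T_{a'+tPa}(x)$, $0\le t\le1$, have velocities of size $O(\ell)$ in the range of $P$. Hence

$$
\|w_a-w_{a'}\|_{L^2(B_\rho(x_0))}\lesssim\ell\|P\nabla w\|_{L^2(V)}\lesssim\ell\delta .
$$

Testing (2.3) with $\eta(w_a-w_{a'})$ yields

$$
\int\eta\,\tau\cdot\nabla(w_a-w_{a'})\,dx=-\int(\tau\cdot\nabla\eta+f\eta)(w_a-w_{a'})\,dx=O(\ell\delta^2).
$$

So (4.3) holds for all $|a|\le\ell$.

Now let $\vartheta$ be a standard even mollifier of radius $\ell/2$, and put $\bar w:=\int w_a\,(\vartheta*\vartheta)(a)\,da$. In the coordinates $X$ this is a convolution, so

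$$
\|\bar w\|_{C^2(B_\rho(x_0))}\lesssim\ell^{-2-n/2}\|w\|_{L^2}\lesssim\ell^{-2-n/2}\delta=\ell .
$$

Averaging (4.3) and applying (3.3) with $\psi=\eta\nabla\bar w$, we find

$$
\int\eta\,\tau\cdot\nabla w\,dx\ge\int\eta\,A\nabla w\cdot\nabla\bar w\,dx-O(\ell\delta^2).\tag{4.4}
$$

Define $p:=(P\nabla w)\circ X^{-1}$ and $Q:=(\eta A/|\det DX|)\circ X^{-1}$ on $X(V)$, and extend both by zero. Then $\|p\|_{L^2}\lesssim\delta$, and $Q$ is positive semi-definite with Lipschitz constant $O(1)$. By (4.2) and $A=PAP$, the integral on the right of (4.4) equals, up to $O(\ell\delta^2)$,

$$
\int Qp\cdot(\vartheta*\vartheta*p)=\int\big(\vartheta*(Qp)\big)\cdot(\vartheta*p)=\int Q(\vartheta*p)\cdot(\vartheta*p)+O(\ell\delta^2).
$$

The last integral is non-negative. $\square$

**Proposition 2.** *Suppose (1.1) and (1.2). There are constants $C$ and $N=N(n)$ such that, for all $K\ge1$ and $0<\delta\le1/2$,*

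$$
\|u_\delta-u\|^2_{L^2(\Omega)}\le C\delta^2\Big(\operatorname{meas}(\Omega\setminus\Omega_K)+K^N\delta^{2/(n+6)}\Big).
$$

*Proof.* Cover $\Omega_K$ by $O(1)$ balls $B_{\rho/2}(x_j)$ with $x_j\in\Omega_K$. Choose cut-off functions $\zeta_j\in C_c^\infty(B_\rho(x_j);[0,1])$ that equal one on these balls and have gradients $O(1)$. Put $\eta_j:=\zeta_j\prod_{i<j}(1-\zeta_i)$. Then $\eta:=\sum_j\eta_j$ takes values in $[0,1]$ and equals one on $\Omega_K$. In (4.1), apply Lemma 4 to each $\eta_j$, and use $\tau\cdot\nabla w\ge-3\varepsilon$ for the remaining weight $1-\eta$. $\square$

**Corollary 1.** *Suppose (1.1) and (1.2).*

(i) *If almost every point of $\Omega$ is $K$-regular for some $K$, then $\|u_\delta-u\|_{L^2}=o(\delta)$.*

(ii) *If $\operatorname{meas}(\Omega\setminus\Omega_K)\le CK^{-\beta}$ for some $\beta>0$ and all $K\ge1$, then $\|u_\delta-u\|_{L^2}\le C\delta^{1+\alpha}$ with $\alpha=\beta/((n+6)(N+\beta))$.*

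*Proof.* For (i), let first $\delta\to0$ and then $K\to\infty$. For (ii), take $K^{N+\beta}=\delta^{-2/(n+6)}$. $\square$

*Remark 2.* Here is a broken extremal to which (ii) applies in every dimension. Let $F(s)=(|s|-1)^2$, so that $W_0(s)=(|s|-1)_+^2$. On $\Omega=B_2(0)$, put

$$
t:=(|x|-1)_+,\qquad u:=t+t^3/3,\qquad\lambda:=2t^2x/|x| .
$$

Then $u$ solves (RP) for $G(x,y)=\frac12(y-u(x)+\operatorname{div}\lambda(x))^2$. The unit ball carries microstructure, with $P=0$. Outside it $P=I$, and the smallest eigenvalues of $M$ and $A$ are at least $ct$ and $ct^2$, respectively. Hence (ii) holds with $\beta=1/2$.

*Remark 3.* We do not claim that the exponent $\alpha$ is sharp. Laminates whose direction rotates with $\nabla u$ are excluded by (R2).

## 5. Pointwise rates in a single phase

For a single phase, duality gives the optimal exponents. We suppose that

$$
\begin{gathered}
\partial\Omega\in C^\infty,\qquad G\in C^\infty(\bar\Omega\times\mathbb R),\qquad u\in C^\infty(\bar\Omega),\\
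W_0\text{ is }C^\infty\text{ with }D^2W_0>0\text{ near }\nabla u(\bar\Omega).
\end{gathered}\tag{5.1}
$$

The density $F$ may still be non-convex, and $\nabla u_\delta$ is not assumed to stay near $\nabla u$. Let $e(x)$ be the smallest singular value of $D^2u(x)$, which is a Lipschitz function of $x$. We allow it to vanish to the extent that

$$
\operatorname{meas}\{x\in\Omega\cap B_\rho(y):e(x)<t\}\le Ct\rho^{n-1}\qquad\forall y\in\Omega,\ \rho,t>0.\tag{5.2}
$$

Since $|\det D^2u|\le Ce$, this holds if $\det D^2u$ has only simple zeros, that is, if its gradient does not vanish at any of its zeros in $\bar\Omega$.

**Proposition 3.** *Suppose (1.1), (1.2) and (5.1).*

(i) *If $\det D^2u\ne0$ on $\bar\Omega$, then $\|u_\delta-u\|_{L^\infty(\Omega)}\le C\delta^2|\log\delta|$.*

(ii) *If (5.2) holds, then $\|u_\delta-u\|_{L^\infty(\Omega)}\le C\delta^{3/2}|\log\delta|^{3/2}$.*

*Proof.* As in Lemma 3, (5.1) gives $R(s)\ge c|s|^2$ on all of $\Omega$. It also gives $|DR(s)-As|\le C|s|^2$. With Lemma 2, it follows that

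$$
|\nabla w|^2\le Cq,\qquad|r|\le C(\delta+q).\tag{5.3}
$$

*Step 1: the length scale of the error.* The field $\tau_0:=DR(\nabla w)$ satisfies $\tau_0\cdot\nabla w\ge c|\nabla w|^2$ and $|\tau_0|\le L|\nabla w|$. Thus $\tau_0=\tilde A\nabla w$ with the bounded, uniformly elliptic matrix

$$
\tilde A:=|\nabla w|^{-2}\big((\tau_0\cdot\nabla w)I+\tau_0\otimes\nabla w-\nabla w\otimes\tau_0\big),
$$

where $\tilde A:=I$ if $\nabla w=0$. So (2.3) is a linear elliptic equation for $w$. Its zero-order term has the good sign, and its right-hand side is the divergence of $\tau-\tau_0$, with $|\tau-\tau_0|\le C\delta$. The maximum estimate [GT, Theorem 8.16] gives $\omega:=\|w\|_{L^\infty}\le C\delta$. We may suppose $\omega\ge\delta^2$.

Let $\theta\in(0,1)$ be a small number, to be fixed later, and put

$$
\ell:=\theta\omega/\delta\ge\theta\delta,\qquad\Lambda:=|\log\delta| .
$$

Constants that depend on $\theta$ are written $C_\theta$. When a ball of radius $\omega/\delta$ is rescaled to unit size, the right-hand side becomes the divergence of a field bounded by $C\omega$. The interior and boundary Hölder estimates [GT, Theorems 8.22, 8.27] then give, for some $\beta>0$ and all small $\theta$,

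$$
\operatorname*{osc}_{\Omega\cap B_\ell(y)}w\le C\theta^\beta\omega\le\omega/2\qquad\forall y\in\Omega.\tag{5.4}
$$

Test (2.3) with $\eta^2w$, where $\eta$ cuts off between $B_\ell(y)$ and $B_{2\ell}(y)$. Using $|\tau|^2\le2Lq$, we get

$$
\int_{\Omega\cap B_\ell(y)}q\,dx\le C\ell^n(\delta^2+\omega^2/\ell^2)\le C_\theta\delta^2\ell^n .
$$

By Fubini's theorem, every weight $\mu\ge0$ therefore satisfies

$$
\int_\Omega q\mu\,dx\le C_\theta\delta^2\int_\Omega\mu^*\,dy,\qquad\mu^*(y):=\sup_{\Omega\cap B_\ell(y)}\mu.\tag{5.5}
$$

*Step 2: the dual problem.* We use a regularised Green's function, as in [RS]. Let $|w(x_0)|=\omega$. By (5.4), $|w|\ge\omega/2$ on $\Omega\cap B_\ell(x_0)$, so this ball lies in $\Omega$. Let $\chi$ be a standard mollifier supported in $B_{\ell/2}(x_0)$, and solve

$$
-\operatorname{div}(A\nabla z)+G''(\cdot,u)z=\chi\quad\text{in }\Omega,\qquad z|_{\partial\Omega}=0 .
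$$

For smooth data, the derivatives of Green's function of total order $j=1,2$ in its two variables are bounded by $C|x-y|^{2-n-j}$; see [K] (the case $n=1$ is elementary). With $\sigma(y):=|y-x_0|+\ell$ and $d_\Omega:=\operatorname{dist}(\cdot,\partial\Omega)$, this gives

$$
|\nabla z|\le C\sigma^{1-n},\qquad|\nabla z|\le C\,d_\Omega(x_0)\,\sigma^{-n},\qquad|D^2z|\le C\sigma^{-n}.\tag{5.6}
$$

The second bound follows from the first if $\sigma\le4d_\Omega(x_0)$. Otherwise, one integrates the mixed derivative of Green's function from the source point to the nearest boundary point. Near $\operatorname{supp}\chi$, the third bound is the interior Schauder estimate for $z-z(x_0)$ on $B_\ell(x_0)$.

Let $\mu_0$ equal $d_\Omega(x_0)\sigma^{-n}$ on $\{d_\Omega<2\ell\}$ and zero elsewhere. The layer $\{d_\Omega<3\ell\}$ meets any ball of radius $\rho$ in a set of measure at most $C\ell\rho^{n-1}$, and $\sigma\ge d_\Omega(x_0)/3$ on this layer. Summation over dyadic annuli around $x_0$ gives

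$$
\int_\Omega\mu_0^*\,dy\le C\ell,\qquad\int_\Omega\sigma^{-n}\,dy\le C_\theta\Lambda.\tag{5.7}
$$

Since $|f-G''(\cdot,u)w|\le C\omega^2\le C\delta^2$ and $\|z\|_{L^1}\le C$, equation (2.3) yields

$$
\frac\omega2\le\Big|\int_\Omega\chi w\,dx\Big|\le\Big|\int_\Omega r\cdot\nabla z\,dx\Big|+C\delta^2.\tag{5.8}
$$

*Step 3: use of the conservation law.* For $0<\kappa\le1$, put

$$
\zeta:=\min\{1,(d_\Omega/\ell-1)_+\}\,\min\{1,(e/\kappa-1)_+\},\qquad\phi:=\zeta M^{-1}\nabla z .
$$

The field $\phi$ is Lipschitz with compact support in $\Omega$. From $|M^{-1}|\le1/e$, $|D(M^{-1})|\le C/e^2$ and (5.6), we get

$$
|\phi|+|D\phi|\le C\mu,\qquad\mu:=\frac{\sigma^{-n}}{\kappa}+\frac{\mu_0}{\kappa\ell}+\frac{\sigma^{1-n}}{(e+\kappa)^2}.
$$

By (2.5), (5.3) and $|f|\le C\delta$, the integrand on the right of (3.1) is at most $Cq\mu$ in modulus. Hence $|\int\zeta\,r\cdot\nabla z\,dx|\le C\int q\mu\,dx$. For the part of (5.8) with the weight $1-\zeta$, we use $|r|\le C(\delta+q)$. With (5.5)–(5.7), we arrive at

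$$
\omega\le C\delta\ell+C\delta\int_{\{e<2\kappa\}}\sigma^{1-n}\,dy+C_\theta\delta^2\Big(\frac\Lambda\kappa+\int_\Omega\sigma^{1-n}\big((e+\kappa)^{-2}\big)^*\,dy\Big).\tag{5.9}
$$

The first term equals $C\theta\omega$, with $C$ independent of $\theta$. We now fix $\theta$ so small that this term is at most $\omega/2$.

In case (i), take $\kappa=\min\{1,\frac12\min e\}$. The second term of (5.9) vanishes, and $\omega\le C\delta^2\Lambda$.

In case (ii), (5.2) and summation over dyadic annuli give $\int_{\{e<t\}}\sigma^{1-n}\,dy\le Ct\Lambda$. As $e$ is Lipschitz, $((e+\kappa)^{-2})^*$ is at most $\kappa^{-2}$ on $\{e<C\ell\}$ and at most $C(e+\kappa)^{-2}$ elsewhere. The last integral in (5.9) is thus at most $C\Lambda(\ell\kappa^{-2}+\kappa^{-1})$, and

$$
\omega\le C_1\Lambda\Big(\delta\kappa+\frac{\delta^2}\kappa+\frac{\delta\,\omega}{\kappa^2}\Big).
$$

Choose $\kappa^2=2C_1\delta\Lambda$, which is at most one for small $\delta$. The last term is then absorbed, and (ii) follows. For the remaining $\delta$, the bound $\omega\le C\delta$ suffices. $\square$

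*Remark 4.* The grid entered only through (2.2). After mollification, the results therefore apply to every convex $W$ with $\sup|W-W_0|\le\varepsilon$, for small $\varepsilon$. Under the hypotheses of Proposition 3(i), such a perturbation moves the minimiser by at most $C\varepsilon|\log\varepsilon|$, although it may change $DW_0$ by an amount of order $\sqrt\varepsilon$.

## 6. The broken extremal and optimality of the rates

We turn to the shifted version of Tartar's example [NW] used in [CR, Sect. 7]. Let $\Omega=(0,1)$, $0<x_b\le1/2$, $t:=x-x_b$, and

$$
F(s)=(s^2-1)^2,\qquad G(x,u)=(u-g(x))^2,\qquad g=-\tfrac3{128}t^5-\tfrac13t^3 .
$$

The solution, which also supplies the boundary values, is $u=g$ with $\lambda=0$ for $t<0$, and

$$
u=t+\tfrac1{24}t^3,\qquad\lambda=F'(u')=t^2+\tfrac3{16}t^4+\tfrac1{128}t^6\qquad\text{for }t>0 .
$$

Note that $\lambda'=2(u-g)$. Since $F$ violates (1.1), we argue directly, and we allow a finite grid. Let $S_\delta$ be an equidistant grid of spacing $\delta$ whose convex hull contains $[-2,2]$. Define $W_\delta$ and $u_\delta$ as before, with $W_\delta=+\infty$ outside that hull. The displacement $u_d$ of $(\mathrm{RP}_d)$ minimises $\Phi_{W_\delta}$ over the element-wise affine functions on a mesh of size $h$.

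**Proposition 4.** *In this example, for all sufficiently small $\delta$ and every position of the grid,*

$$
c\delta^{7/4}\le\|u_\delta-u\|_{L^2}\le C\delta^{7/4},\qquad c\delta^{3/2}\le\|u_\delta-u\|_{L^\infty}\le C\delta^{3/2}.
$$

*Moreover, $\|u_d-u\|_{L^2}\le C(h+\delta^{7/4})$ on every mesh.*

*Proof.* As in Lemma 1, $0\le W_\delta\le C\delta^2$ on $[-1,1]$. At grid points outside $(-1,1)$ we have $W_\delta=F$. Let $s_-<0<s_+$ be the grid points nearest to zero at which $W_\delta=F$. Then $|s_\pm\mp1|\le C\delta$. On $[s_-,s_+]$ the function $W_\delta$ is affine, with a slope $\lambda_0$ satisfying $|\lambda_0|\le C\delta^2$. To the right of $s_+$ it interpolates $F$.

We first construct an admissible function $\tilde u$ with

$$
\lambda+\lambda_0\in\partial W_\delta(\tilde u')\quad\text{a.e. in }\Omega.\tag{6.1}
$$

For $0<y\le\lambda(1)$, let $s(y)>1$ solve $F'(s)=y$, and let $s_\delta(y)\ge s_+$ maximise $(y+\lambda_0)s-F(s)$ over the grid. Since $F$ is uniformly convex on $[3/4,\infty)$, we have $|s_\delta(y)-s(y)|\le C\delta$. Put

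$$
\Psi(y):=\big[(y+\lambda_0)s_\delta(y)-F(s_\delta(y))\big]-\big[ys(y)-F(s(y))\big].
$$

This function is Lipschitz, with $|\Psi|\le C\delta^2$ and $\Psi'=s_\delta-s$ a.e. For $t\ge0$, define

$$
\tilde u(x):=u(x)-\int_x^1\Psi'(\lambda(\xi))\,d\xi ,
$$

so that $\tilde u'=s_\delta(\lambda)$. As in van der Corput's lemma, write $\Psi'(\lambda)=(\Psi\circ\lambda)'/\lambda'$ and integrate by parts. Because $\lambda'\ge2t$ is increasing, this gives $|\tilde u-u|\le C\delta^2/t$. On $0\le t\le\sqrt\delta$ we use $|\Psi'|\le C\delta$ instead. Altogether,

$$
|\tilde u-u|\le C\delta^2/(t+\sqrt\delta)\qquad\text{for }t\ge0 .
$$

Continue $\tilde u-u$ affinely to the value zero at $t=-\sqrt\delta$, and by zero beyond. For $t<0$ we then have $|\tilde u'|\le|g'|+C\delta\le1/2$. So (6.1) holds, and

$$
\|\tilde u-u\|_{L^2}\le C\delta^{7/4},\qquad\|\tilde u-u\|_{L^\infty}\le C\delta^{3/2}.\tag{6.2}
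$$

For admissible $v$, put $b(v):=W_\delta(v')-W_\delta(\tilde u')-(\lambda+\lambda_0)(v-\tilde u)'$. By (6.1), $b(v)\ge0$. Integration by parts and $\lambda'=2(u-g)$ give

$$
\Phi_{W_\delta}(v)-\Phi_{W_\delta}(\tilde u)=\int_\Omega b(v)\,dx+\|v-u\|_{L^2}^2-\|\tilde u-u\|_{L^2}^2.\tag{6.3}
$$

Consequently,

$$
\int_\Omega b(u_\delta)\,dx+\|u_\delta-u\|^2_{L^2}\le\|\tilde u-u\|_{L^2}^2,\qquad\|u_\delta-u\|_{L^\infty}\le2\|\tilde u-u\|_{L^\infty}.\tag{6.4}
$$

For the second inequality, truncate $u_\delta$ at $\tilde u\pm\|\tilde u-u\|_{L^\infty}$. This does not increase $b$, and it decreases the distance from $u$ wherever it changes $u_\delta$. By (6.3) and minimality, it changes nothing. Now (6.2) and (6.4) give both upper bounds for $u_\delta$.

For the lower bounds, take the grid point $s\in[1+2\delta,1+3\delta)$ and the interval $J:=\{x:|u'(x)-s|\le\delta/8\}$. Its length, and the values of $u''$ on it, lie between $c\sqrt\delta$ and $C\sqrt\delta$. Since $F''\ge8$ on $[1,\infty)$, the set $\partial W_\delta(s)$ contains $[F'(s)-4\delta,F'(s)+4\delta]$. On $J$ we have $|\lambda+\lambda_0-F'(s)|\le2\delta$. Hence $\tilde u'=s$ and $b(u_\delta)\ge2\delta|u_\delta'-s|$ on $J$.

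By (6.4), $u_\delta$ differs on $J$ from an affine function by at most

$$
C\delta^{-1}\|\tilde u-u\|_{L^2}^2\le C\delta^{5/2}.
$$

In contrast, the $L^2(J)$-distance of $u$ from the affine functions is at least $c|J|^{5/2}\min_J|u''|\ge c\delta^{7/4}$. Thus $\|u_\delta-u\|_{L^2(J)}\ge c\delta^{7/4}$, which implies both lower bounds.

Finally, let $v_h$ be the nodal interpolant of $\tilde u$. Jensen's inequality gives $\int W_\delta(v_h')\,dx\le\int W_\delta(\tilde u')\,dx$. The function $\tilde u'$ is monotone for $t>0$, so it is bounded and has bounded variation on $\Omega$, uniformly in $\delta$. Therefore

$$
\int_\Omega b(v_h)\,dx\le\int_\Omega\lambda'(v_h-\tilde u)\,dx\le Ch^2,\qquad\|v_h-\tilde u\|_{L^2}\le Ch .
$$

By (6.3) and the minimality of $u_d$,

$$
\|u_d-u\|^2_{L^2}\le\int_\Omega b(v_h)\,dx+\|v_h-u\|_{L^2}^2\le C(h^2+\delta^{7/2}).\qquad\square
$$

*Remark 5.* The exponents in Proposition 3 are optimal already for $n=1$. Let $\Omega=(-1,1)$, $F(s)=s^2/2$ and $S_\delta=\delta\mathbb Z$. Given a smooth $u$ with odd derivative, take $G$ as above with $g=u-u''/2$. Then $u$ is the solution and $\lambda=u'$. Let $\tilde u(-1)=u(-1)$, and let $\tilde u'$ be $u'$ rounded to the nearest grid point. By symmetry $\tilde u$ is admissible, and (6.1), (6.3), (6.4) hold with $\lambda_0=0$.

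For $u'=x$ we have $|\tilde u-u|\le C\delta^2$. On $J=[-\delta/4,\delta/4]$, the function $u_\delta$ is then constant up to $C\delta^3$, so $\|u_\delta-u\|_{L^\infty}\ge c\delta^2$.

For $u'=x^3-x$, which satisfies (5.2), the same integration by parts gives $|\tilde u-u|\le C\delta^{3/2}$. Near an inflection point there is an interval $J$ of length at least $c\sqrt\delta$ on which $|u''|\ge c\sqrt\delta$ and $u'$ stays within $\delta/4$ of one grid point. There $u_\delta$ is affine up to $C\delta^2$, so $\|u_\delta-u\|_{L^\infty}\ge c\delta^{3/2}$.

*Remark 6.* Condition (R3) cannot be dropped from Corollary 1. In the setting of Remark 5, let $u'=1/3$ on $[1/2,1]$ and $\delta=2^{-j}$. Suppose that $\|u_\delta-u\|_{L^2}=o(\delta)$ along a subsequence. The discrete multiplier $\lambda_\delta\in\partial W_\delta(u_\delta')$ satisfies $(\lambda_\delta-\lambda)'=2(u_\delta-u)$, so the oscillation of $\lambda_\delta-\lambda$ is $o(\delta)$.

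On a suitable subinterval of $[1/2,1]$, the mean of $u_\delta'$ is $1/3+o(\delta)$, which lies strictly inside the grid cell containing $1/3$. The continuous function $\lambda_\delta$ must therefore attain the slope of $W_\delta$ on that cell, namely $1/3\pm\delta/6$. On $[-1,-1/2]$ it attains the negative of this value. The oscillation of $\lambda_\delta-\lambda$ is thus at least $\delta/3$, a contradiction. Hence the error in this example is exactly of first order along $\delta=2^{-j}$.
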